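# Beyond the Square Root: Optimal Small-Loss Regret When the Geometry Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal algorithms for online convex optimization attain $O(\log L_*)$ regret on smooth and strongly convex losses, where $L_*$ is the loss of the best fixed action. This dimension-free guarantee is tied to Euclidean coordinates. After an unknown linear change of variables, only $O(\sqrt{L_*})$ survives. We determine what first-order learners can achieve in this situation against adversarial losses.

With $k$ additional gradients per round, the minimax regret is $\Theta(\log L_*+(L_*/k^2)^{1/3})$. The optimal algorithm replays one random past loss as its regularizer. Its worst-case bound holds under strong convexity in an arbitrary unknown norm, and the matching lower bound holds already for least squares.

We also determine the price of never replaying a loss. If the losses have condition number $\kappa>1$ in the hidden coordinates, then with polynomially many gradients of the current loss the minimax regret is $L_*^{\gamma}$ up to one logarithmic factor, where $\gamma=\min\{\frac12,\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\}$.

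## Introduction

In online convex optimization (OCO), a learner plays $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$, after which a convex loss $f_t$ is revealed. The regret is
$$R(T)=\sum_{t=1}^T f_t(x_t)-L_*,\qquad L_*=\min_{x\in\mathcal X}\sum_{t=1}^T f_t(x).$$

Universal algorithms spare the user from specifying the type of the losses. Wang et al. (2020) showed that they can also profit from smoothness. Their algorithm UFO attains $O(\sqrt{L_*})$, $O(d\log L_*)$ and $O(\lambda^{-1}\log L_*)$ regret for convex, exp-concave and $\lambda$-strongly convex losses, respectively.

The user must still choose good coordinates. Suppose $f_t(x)=\phi_t(Ax)$, where the functions $\phi_t$ are well conditioned and the matrix $A$ is accessible only through gradients. The basic example is online least squares, $f_t(x)=\frac12\|Ax-y_t\|^2$. A learner who can minimize sums of past losses exactly has logarithmic regret for every $A$. However, $d$ and $1/\lambda$ can be arbitrarily large, and then UFO guarantees only $O(\sqrt{L_*})$, as if there were no curvature.

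We ask whether smoothness lets a first-order learner exploit curvature in an unknown geometry. There are two difficulties:

- Strongly convex surrogate losses need the norm. Curvature observed in one loss may greatly exceed the curvature that the other losses provide.
- A preconditioner taken from the current loss changes in every round, and an adversary can make the resulting errors accumulate.

We resolve the first by regularizing with a *random* past loss. On average, its cost is covered by the curvature that linearization has already discarded. We resolve the second by placing the preconditioner between two fractional sums. Both methods are matched by lower bounds against all randomized learners.

| Access to the losses | Dimension-free minimax regret |
|---|---|
| Gradient at $x_t$ only, deterministic learner | $\Theta(\sqrt{L_*})$ |
| Polynomially many gradients of the current loss, $\kappa>1$ | $L_*^{\gamma}$, up to a factor $\log L_*$ |
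| $k\ge1$ additional gradients of current or past losses | $\Theta(\log L_*+(L_*/k^2)^{1/3})$ |

In particular, when $\kappa\ge3+2\sqrt2$, no dimension-free number of gradients of the current loss improves on $\sqrt{L_*}$. One replayed gradient per round gives $L_*^{1/3}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $g_t=\nabla f_t(x_t)$. The Bregman divergence of $f_t$ is $\Delta_t(y,x)=f_t(y)-f_t(x)-\langle\nabla f_t(x),y-x\rangle$. The constants $c,C>0$ are absolute, and $C_\kappa$ depends only on $\kappa$. Integrals in $\zeta$ are averages over the unit circle.

## Related Work

For smooth nonnegative losses, Srebro et al. (2010) obtain $O(\sqrt{L_*})$ regret, and Orabona et al. (2012) obtain $O(d\log L_*)$ under exp-concavity. Universal methods include MetaGrad (van Erven and Koolen, 2016), UFO, and the ensembles of Zhang et al. (2022) and Yan et al. (2023). Recent work removes the ensemble (Asgari, 2026; Yang et al., 2026). All these methods query only the current loss, so Theorem 4 below applies to them.

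With exact minimization, following the leader gives logarithmic regret under strong convexity in any norm (McMahan, 2017). Trade-offs between regret and oracle calls are known for linear optimization oracles (Aggarwal, 2026), where the difficulty lies in the domain. To our knowledge, the rates above have not appeared before.

Several of our tools have precedents:

- Sampled losses serve as preconditioners in distributed optimization, under Hessian similarity (Shamir et al., 2014). Calandriello et al. (2017) sample curvature in online Newton methods.
- Wan et al. (2024) run an accelerated inner iteration during blocks of rounds.
- Our handling of constraints in Lemma 2 adapts the reduction of Cutkosky and Orabona (2018).
- Yarotsky (2025) uses power-law memory to accelerate stochastic quadratic optimization.
- Our lower bounds use the chain quadratic of Nesterov (2004) and the bound of Helson and Szegő (1960) on the angle between past and future. Lemma 4 is related to the reductions of Woodworth and Srebro (2016) and Chewi et al. (2023).

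## Main Results

We first describe the setting. We then treat learners with and without replay, and finally give a universal algorithm.

### Preliminary

The losses are arbitrary but fixed in advance. After playing $x_t$, the learner receives $f_t(x_t)$ and $g_t$. A **$k$-query learner** may then make $k$ adaptive queries $(s,x)$, with $s\le t$ and $x\in\mathbb R^d$. Each returns $f_s(x)$ and $\nabla f_s(x)$. The learner is **replay-free** if always $s=t$. Our lower bounds place no limit on memory or arithmetic.

**Assumption 1.** The domain $\mathcal X$ is compact and convex with diameter at most $D$. Each $f_t:\mathbb R^d\to\mathbb R$ is convex and has an $h$-Lipschitz gradient.

**Assumption 2.** There is an unknown seminorm $\|\cdot\|_\circ$, with dual $\|g\|_*=\sup_{\|v\|_\circ\le1}\langle g,v\rangle$, such that for all $t$ and all $x,y\in\mathcal X$,
$$\Delta_t(y,x)\ge\tfrac12\|y-x\|_\circ^2,\qquad\|\nabla f_t(x)\|_*^2\le V.$$

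Losses that are $\lambda$-strongly convex and $G$-Lipschitz in some common norm satisfy this with $V=G^2/\lambda$. For small-loss bounds we use the following class.

**Definition 1.** A loss sequence belongs to $\mathcal F_\kappa(B)$ if Assumption 1 holds with $hD^2\le B$, each $f_t$ is nonnegative on $\mathbb R^d$ and at most $B$ on $\mathcal X$, and for some unknown $H\succeq0$,
$$\tfrac12\|y-x\|_H^2\le\Delta_t(y,x)\le\tfrac\kappa2\|y-x\|_H^2\qquad\text{for all }t\text{ and }x,y\in\mathbb R^d.$$
For this class we put
$$N=2+\frac{L_*}B,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad\gamma=\min\Big\{\frac12,\frac2\pi\arcsin\rho\Big\}.$$

The class describes the losses $\phi_t(Ax)$, with $H=A^\top A\preceq hI$. Least squares has $\kappa=1$. Since $0\le f_t(x)+\langle\nabla f_t(x),v\rangle+\frac\kappa2\|v\|_H^2$ for all $v$, we have
$$\langle\nabla f_t(x),v\rangle^2\le2\kappa f_t(x)\|v\|_H^2.\tag{1}$$
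Thus Assumption 2 holds with $V=2\kappa B$.

**Lemma 1** (Beck and Teboulle, 2009, Theorem 4.4). *Let $\Phi$ be convex with an $L$-Lipschitz gradient, and let $z$ minimize it over $\mathcal X$. Started at $y\in\mathcal X$, the method FISTA uses $K$ gradients and $K$ projections to find $y^+\in\mathcal X$ with $\Phi(y^+)-\Phi(z)\le2L\|y-z\|^2/(K+1)^2$.*

### Replaying One Loss

Our starting point is the identity
$$f_t(x_t)-f_t(u)=\langle g_t,x_t-u\rangle-\Delta_t(u,x_t).\tag{2}$$
Over $m$ rounds, the last term accumulates a credit $\sum_s\Delta_s(u,x_s)$. For a uniformly random round $s$, the function $m\Delta_s(\cdot,x_s)$ is an unbiased estimate of this credit. For *every* $s$, it is also $m$-strongly convex in the hidden norm. It can therefore regularize the next epoch at no expected cost.

The resulting method, Replay One Loss (ROL), measures time by weights $w_t\in[0,1]$. For initialization, let $f_0(x)=\frac h2\|x\|^2$ and choose any $x_0\in\mathcal X$.

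> **Algorithm 1: ROL.** For epochs $j=0,1,\dots$:
>
> 1. Set $n=2^j$, $\tau=4\lceil(n/k^2)^{1/3}\rceil$ and $\nu=16nh/(k\tau)^2$.
> 2. If $j=0$, set $s=0$. Otherwise draw a round $s$ of epoch $j-1$ with probability proportional to $w_s$.
> 3. Set $y_1=x_s$ and $\Phi_0(x)=\frac n2\Delta_s(x,x_s)+\frac\nu2\|x-x_s\|^2$.
> 4. For blocks $i=1,2,\dots$ of $\tau$ rounds:
>    - Play $y_i$ throughout the block, and let $G_i$ be the sum of the gradients $g_t$ received.
>    - Meanwhile, run $k\tau$ steps of FISTA on $\Phi_{i-1}$ from $y_i$, with output $y_{i+1}$.
>    - Set $\Phi_i=\Phi_{i-1}+\langle G_i,\cdot\rangle$.
> 5. End the epoch, possibly within a block, once its total weight reaches $n$.

With reservoir sampling, ROL stores two losses and $O(1)$ vectors. Each round uses $k$ additional gradients, $k$ Euclidean projections and $O(kd)$ arithmetic operations.

**Theorem 1.** *Let $k\ge1$. Under Assumptions 1 and 2, ROL with $w_t=1$ satisfies*
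$$\mathbb E R(T)\le C(V+hD^2)\Big(\ln(2+T)+(T/k^2)^{1/3}\Big).$$
*On $\mathcal F_\kappa(B)$, ROL with $w_t=f_t(x_t)/B$ satisfies*
$$\mathbb E R(T)\le C_\kappa B\Big(\ln N+(N/k^2)^{1/3}\Big).$$

**Theorem 2.** *For all $T,k\ge1$ and $B>0$, there is a dimension $d$ with the following property. Every randomized $k$-query learner on the unit ball of $\mathbb R^d$ has*
$$\mathbb E R(T)\ge cB\Big(\ln(2+T)+(T/k^2)^{1/3}\Big)$$
*on some sequence $f_t(x)=\frac12\|Ax-y_t\|^2$ in $\mathcal F_1(B)$.*

**Remark 1.** Since $N\le T+2$, both bounds of Theorem 1 are tight up to constants on these instances. ROL needs no knowledge of the norm, $V$, $\kappa$, $T$ or $L_*$. Up to logarithmic factors, $\sqrt N$ gradients per round are necessary and sufficient for logarithmic regret.

### Learning without Replay

If $\kappa=1$, all losses have the same Bregman divergence, so the current loss can stand in for the replayed one. If $\kappa>1$, the current loss describes the geometry only up to relative error $\rho$.

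**Lemma 2.** *Consider a sequence in $\mathcal F_\kappa(B)$. Let $n\ge2$, $\epsilon\in(0,1)$ and $M=H+hn^{-2}I$. Queries to any single loss suffice for the following tasks.*

*(a) Given $\theta$, use $O(n^2\ln(n/\epsilon))$ queries to find $v$ with*
$$\|v-M^{-1}\theta\|_M\le(\rho+\epsilon)\|\theta\|_{M^{-1}}.$$

*(b) Given $z$, use $O\big(n^2\ln(n+\sqrt{h/B}\operatorname{dist}(z,\mathcal X))\big)$ queries to find $x\in\mathcal X$ and a map $g\mapsto\tilde g$. The map needs no further queries, and for all $g$ and all $u\in\mathcal X$,*
$$\|\tilde g\|_{M^{-1}}\le(1+2\kappa)\|g\|_{M^{-1}},\qquad\langle g,x-u\rangle\le\langle\tilde g,z-u\rangle+\sqrt{2B}\,n^{-2}\|g\|_{M^{-1}}.$$

Gradient descent sums past gradients, which corresponds to the generating function $(1-\zeta)^{-1}$. We instead apply $(1-\zeta)^{-\alpha/2}$ twice, once before preconditioning and once after. For $\alpha<1$, this creates a negative regret term of the same form as the preconditioning error. We call the method Split Fractional Descent (SFD).

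> **Algorithm 2: SFD.** Play any point in round 1, which forms epoch 0. For epochs $j=1,2,\dots$:
>
> 1. Set $n=2^j$, $\epsilon=\frac1{10j}$, $\alpha=\frac2\pi\arccos(\rho+2\epsilon)$ and $\eta=\frac{\pi n^{-\alpha}}{\epsilon(1-\alpha)}$.
> 2. Define $a_i$ by $\sum_{i\ge0}a_i\zeta^i=(1-\zeta)^{-\alpha/2}$. Let $\bar x$ be the average action of epoch $j-1$.
> 3. Number the next $n$ rounds $t=0,\dots,n-1$. For each $t$:
>    - Set $\theta_t=\sum_{0\le s<t}a_{t-1-s}\tilde g_s$.
>    - Obtain $v_t$ from $\theta_t$ by Lemma 2(a), and set $z_t=\bar x-\eta\sum_{0\le s\le t}a_{t-s}v_s$.
>    - Obtain $x_t$ from $z_t$ by Lemma 2(b). Play $x_t$, receive $g_t$, and form $\tilde g_t$.

Both calls to Lemma 2 are made at the end of the preceding round, using that round's loss. Hence SFD is replay-free.

**Theorem 3.** *Let $1<\kappa<3+2\sqrt2$. On $\mathcal F_\kappa(B)$, SFD makes at most $C_\kappa t^2\ln(1+t)$ queries in round $t$ and deterministically guarantees*
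$$R(T)\le C_\kappa BN^\gamma\ln N.$$

**Theorem 4.** *For all $\kappa>1$, $T\ge1$, $k\ge0$ and $B>0$, there is a dimension $d$ with the following property. Every randomized replay-free $k$-query learner on the unit ball of $\mathbb R^d$ has $\mathbb E R(T)\ge cBT^\gamma$ on some sequence in $\mathcal F_\kappa(B)$.*

*Moreover, in a suitable dimension, every deterministic learner with $k=0$ has $R(T)\ge cB\sqrt T$ on some sequence in $\mathcal F_1(B)$.*

**Remark 2.** For $\kappa\ge3+2\sqrt2$ we have $\gamma=\frac12$, and the known $O(\sqrt{L_*})$ bound is optimal. The exponent is therefore determined for every $\kappa>1$. The last statement of Theorem 4 shows that no sharper analysis of UFO can match Theorem 1, even for least squares.

### A Universal Algorithm

We use Theorem 4 of Wang et al. (2020). For nonnegative smooth losses with bounded gradients on a bounded domain, it gives UFO the three small-loss bounds quoted in the Introduction. In this subsection, as in that theorem, the notation suppresses problem constants and $\log\log T$ factors.

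**Corollary 1.** *Suppose Assumption 1 holds, and the losses are nonnegative on $\mathbb R^d$ and at most $B$ on $\mathcal X$. For $k\ge1$, one $(k+2)$-query learner attains all three bounds of UFO, together with expected regret $O(\log L_*+(L_*/k^2)^{1/3})$ on every $\mathcal F_\kappa(B)$. It needs neither the type of the losses, nor $\kappa$, nor $H$.*

## Conclusion and Future Work

Smoothness allows a first-order learner to exploit curvature in an unknown geometry. We have determined the optimal trade-off between regret and gradient evaluations up to constants, and the optimal exponent when past losses cannot be queried.

Several questions remain. Theorems 3 and 4 differ by a logarithmic factor, and the replay-free rate with few queries is open for $1<\kappa<3+2\sqrt2$. Our lower bounds let the dimension grow with $T$ and $k$. We also do not know whether the rate $T^{1/3}$ is attainable under Assumption 2 without smoothness.

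## References

Aggarwal, V. 2026. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

Asgari, K. 2026. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*.

Calandriello, D.; Lazaric, A.; and Valko, M. 2017. Second-order kernel online convex optimization with adaptive sketching. *ICML*.

Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; and Narayanan, S. 2023. Query lower bounds for log-concave sampling. *FOCS*.

Cutkosky, A., and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Helson, H., and Szegő, G. 1960. A problem in prediction theory. *Ann. Mat. Pura Appl.*

McMahan, H. B. 2017. A survey of algorithms and analysis for adaptive online learning. *JMLR*.

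Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Orabona, F.; Cesa-Bianchi, N.; and Gentile, C. 2012. Beyond logarithmic bounds in online learning. *AISTATS*.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. *NeurIPS*.

van Erven, T., and Koolen, W. M. 2016. MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

Wan, Y.; Wei, T.; Song, M.; and Zhang, L. 2024. Nearly optimal regret for decentralized online convex optimization. *COLT*.

Wang, G.; Lu, S.; Hu, Y.; and Zhang, L. 2020. Adapting to smoothness: A more universal algorithm for online convex optimization. *AAAI*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

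Yan, Y.-H.; Zhao, P.; and Zhou, Z.-H. 2023. Universal online learning with gradient variations: A multi-layer online ensemble approach. *NeurIPS*.

Yang, W.; Schliserman, M.; Zhao, P.; Koren, T.; and Zhang, L. 2026. Revisiting universal online convex optimization. arXiv:2612.49342.

Yarotsky, D. 2025. Corner gradient descent. arXiv:2504.12519.

Zhang, L.; Wang, G.; Yi, J.; and Yang, T. 2022. A simple yet universal strategy for online convex optimization. *ICML*.

## Proof of Main Theorems

We use two further lemmas, proved in the last section.

**Lemma 3.** *For $0\le\alpha<1$ and $n\ge1$,*
$$I_\alpha(n):=\int|1-\zeta|^\alpha\Big|\sum_{t=0}^{n-1}\zeta^t\Big|^2\le\frac{\pi n^{1-\alpha}}{1-\alpha}.$$

For the lower bounds, consider quadratics $f_t(x)=\frac12x^\top H_tx-\langle b_t,x\rangle+c_t$ on $\mathbb R^m$, with $H_t\succeq0$. We track a set $S$ of *discovered coordinates*, initially empty. A query to $f_s$ adds the support of $b_s$, and every $j$ with $(H_s)_{ij}\ne0$ for some previously discovered $i$. The feedback at $x_t$ counts as the first query of round $t$.

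The *lift* of $f_t$ to $m\times r$ matrices, identified with $\mathbb R^{mr}$, is
$$\bar f_t(X)=\tfrac12\operatorname{tr}(X^\top H_tX)-b_t^\top Xe_1+c_t.$$
Lifting preserves nonnegativity and all semidefinite inequalities between Hessians. On the unit ball, $\bar f_t\le\frac12\|H_t\|+\|b_t\|+c_t$.

**Lemma 4.** *Fix $T$, $k$, and whether replay is allowed. Suppose that, under every permitted schedule of queries, $S$ is disjoint from the support of $b_t$ at the start of each round $t$. Let $\|u\|\le1$ and $\epsilon>0$. For all sufficiently large $r$ and every randomized learner on the unit ball of $\mathbb R^{mr}$, there is an orthogonal map $O$ such that, on the losses $\bar f_t\circ O^\top$,*
$$\mathbb E\sum_t\bar f_t(O^\top x_t)-\sum_t\bar f_t(ue_1^\top)\ge\sum_t\big(c_t-f_t(u)\big)-\epsilon.$$

### Proof of Theorem 1

Both choices of weights satisfy $\|g_t\|_*^2\le Vw_t$, by Assumption 2 and by (1), respectively. Since $\Delta_0\ge\Delta_1$, the function $f_0$ is also $1$-strongly convex on $\mathcal X$ in $\|\cdot\|_\circ$. Let $u$ be a best action in hindsight.

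Fix an epoch, and count its last incomplete block as a block. Define
$$\operatorname{gap}_i(y)=\Phi_i(y)-\min_{\mathcal X}\Phi_i,\qquad\delta_i=\|G_i\|_*/\sqrt n.$$
Let $z$ minimize $\Phi_{i-1}$ over $\mathcal X$. Strong convexity gives $\operatorname{gap}_{i-1}(y)\ge\frac n4\|y-z\|_\circ^2$ on $\mathcal X$. Hence $\min_{\mathcal X}\Phi_i\ge\Phi_i(z)-\delta_i^2$, and
$$\operatorname{gap}_i(y)\le\operatorname{gap}_{i-1}(y)+\langle G_i,y-z\rangle+\delta_i^2\le\Big(\sqrt{\operatorname{gap}_{i-1}(y)}+\delta_i\Big)^2.\tag{3}$$

In the Euclidean norm, $\Phi_{i-1}$ is $\nu$-strongly convex and $(nh/2+\nu)$-smooth. With $K=k\tau\ge4$, Lemma 1 gives
$$\operatorname{gap}_{i-1}(y_{i+1})\le\frac{4(K^2/32+1)}{(K+1)^2}\operatorname{gap}_{i-1}(y_i)\le\tfrac14\operatorname{gap}_{i-1}(y_i).$$
Put $r_i=\sqrt{\operatorname{gap}_{i-1}(y_i)}$. Then $r_1=0$, and (3) yields $r_{i+1}\le r_i/2+\delta_i$. Therefore $\sum_ir_i^2\le4\sum_i\delta_i^2$.

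Applying (3) at $y_i$, we obtain
$$\langle G_i,y_i\rangle=\Phi_i(y_i)-\Phi_{i-1}(y_i)\le\min_{\mathcal X}\Phi_i-\min_{\mathcal X}\Phi_{i-1}+2r_i\delta_i+\delta_i^2.$$
The epoch has weight at most $2n$, so $\sum_i\delta_i^2\le\frac\tau n\sum_t\|g_t\|_*^2\le2\tau V$. We sum over blocks, use $\min\Phi_0=0$, and bound the last minimum by the value at $u$. This gives
$$\sum_{t\in\text{epoch}}\langle g_t,x_t-u\rangle\le\frac n2\Delta_s(u,x_s)+\frac{\nu D^2}2+10\tau V.\tag{4}$$

For $j=0$, the first term is at most $hD^2/4$. For $j\ge1$, the preceding epoch has weight at least $n/2$, so each of its rounds is drawn with probability at most $2/n$. Conditionally on the actions so far,
$$\mathbb E_s\Big[\frac n2\Delta_s(u,x_s)\Big]\le\sum_{t\in\text{epoch }j-1}\Delta_t(u,x_t).$$
These terms cancel against the last term of (2).

Next, $\tau\le4+4(n/k^2)^{1/3}$ and $\nu\le h(n/k^2)^{1/3}$. Epoch $j$ starts only if $2^j\le1+\sum_{t\le T}w_t$. Define the concave function $\omega(z)=\ln(2+z)+(z/k^2)^{1/3}$. Summing (4) and applying Jensen's inequality gives
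$$\mathbb E R(T)\le C(V+hD^2)\,\omega\Big(\mathbb E\sum_tw_t\Big).$$
This proves the first claim.

For the second, let $R=\mathbb ER(T)$. We have $R\le C_\kappa B\,\omega((L_*+R)/B)$. If $R\le L_*$, the claim follows directly. Otherwise $R/B\le C_\kappa\omega(2R/B)$. Since $\omega$ is sublinear, $R/B$ is then bounded in terms of $\kappa$. ∎

### Proof of Theorem 2

By scaling, take $B=16$, $h=4$ and $D=2$.

**The logarithmic term.** Draw $p$ uniformly from $[0,1]$, and let $f_t(x)=\frac12\|x-\xi_te_1\|^2$, where the $\xi_t$ are independent Bernoulli$(p)$ variables given $p$. The expected posterior variance of $p$ after $t-1$ observations is $1/(6(t+1))$. Hence the expected regret against $pe_1$ is at least $\sum_t1/(12(t+1))$.

**The polynomial term.** The idea is to move the linear term along a path faster than queries can follow it. Let $q=k+1$ and $n=\lfloor(T/q^2)^{1/3}\rfloor$. If $n=0$, the logarithmic term suffices. Otherwise put $\ell=qn$ and $T'=\ell^2n\le T$.

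Take $\ell^2$ disjoint paths of $\ell$ coordinates each, and define
$$(Ax)_{p,i}=x_{p,i}-x_{p,i-1},\qquad x_{p,0}=0.$$
Then $A$ is invertible and $A^\top A\preceq4I$. Split the first $T'$ rounds into $\ell^2$ phases of $n$ rounds. In round $s$ of phase $p$, let $y_t$ equal $\ell^{-1/2}$ on the first $qs$ coordinates of path $p$, and zero elsewhere. For $f_t(x)=\frac12\|Ax-y_t\|^2$, we have
$$b_t=A^\top y_t=\ell^{-1/2}e_{p,qs},\qquad c_t=\tfrac12\|y_t\|^2\le\tfrac12.$$

No coordinate of path $p$ is discovered before phase $p$. By induction, its largest discovered index after round $s$ of that phase is at most $qs+k$. Indeed, the first query reaches index $qs$, and each further query advances by at most one. Since $qs+k<q(s+1)$, the hypothesis of Lemma 4 holds, even with replay.

Let $\bar y=\frac1{T'}\sum_{t\le T'}y_t$ and $u=A^{-1}\bar y$. Then
$$\bar y_{p,i}=\frac{n+1-\lceil i/q\rceil}{T'\sqrt\ell}.$$
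Each of the $\ell^3$ coordinates of $u$ lies between $0$ and $n\sqrt\ell/T'=\ell^{-3/2}$, so $\|u\|\le1$. Moreover,
$$\sum_{t\le T'}\big(c_t-f_t(u)\big)=\frac{T'}2\|\bar y\|^2=\frac{\ell q}{2T'}\sum_{i=1}^ni^2\ge\frac n6.$$

Lemma 4 gives expected regret at least $n/7$. The lifted losses are least-squares losses in $\mathcal F_1(16)$. In the remaining $T-T'$ rounds, use the lifted and rotated version of $\frac12\|A(x-u)\|^2$. It is nonnegative, at most $8$ on the ball, and zero at the comparator. Finally $n\ge c(T/k^2)^{1/3}$, and the larger of our two lower bounds proves the theorem. ∎

### Proof of Theorem 3

Here $0<\rho<1/\sqrt2$, so $\rho+2\epsilon<0.91$. Consequently $0<\alpha<1$ and $\gamma\le1-\alpha\le\gamma+4\epsilon$. Since $n^{4\epsilon}\le2$,
$$\eta\le C_\kappa\,j\,n^{\gamma-1}.\tag{5}$$

Fix an epoch and a best action $u$. For the analysis, multiply primal vectors by $M^{1/2}$ and dual vectors by $M^{-1/2}$. In these coordinates, $\|v_t-\theta_t\|\le(\rho+\epsilon)\|\theta_t\|$.

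Extend $\tilde g_t$ by zero outside the epoch. For all $s\in\mathbb Z$, put
$$\theta_s=\sum_{t<s}a_{s-1-t}\tilde g_t,\qquad\theta_s'=\sum_{t\ge s}a_{t-s}\tilde g_t.$$
Write $\hat g(\zeta)=\sum_t\tilde g_t\zeta^t$ and $a(\zeta)=(1-\zeta)^{-\alpha/2}$. The function $a$ is square integrable because $\alpha<1$. The two sequences have transforms $\zeta a\hat g$ and $\bar a\hat g$. By Parseval's identity,
$$\sum_s\|\theta_s\|^2=\sum_s\|\theta_s'\|^2=Q:=\int|1-\zeta|^{-\alpha}\|\hat g\|^2,\qquad\sum_s\langle\theta_s',\theta_s\rangle=\int\operatorname{Re}(\zeta a^2)\|\hat g\|^2.$$
Only indices within the epoch contribute to the last sum.

Since $|\arg(1-\zeta)|\le\pi/2$ and $\cos(\alpha\pi/2)=\rho+2\epsilon$,
$$\operatorname{Re}(\zeta a^2)=\operatorname{Re}(1-\zeta)^{-\alpha}-\operatorname{Re}(1-\zeta)^{1-\alpha}\ge(\rho+2\epsilon)|1-\zeta|^{-\alpha}-2.$$
Exchanging sums and applying Cauchy–Schwarz gives
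$$\begin{aligned}
\sum_t\langle\tilde g_t,z_t-\bar x\rangle&=-\eta\sum_{s=0}^{n-1}\langle\theta_s',v_s\rangle\\
&\le-\eta\sum_s\langle\theta_s',\theta_s\rangle+\eta(\rho+\epsilon)Q\\
&\le-\eta\epsilon Q+2\eta\sum_t\|\tilde g_t\|^2.
\end{aligned}\tag{6}$$

Parseval's identity and Cauchy–Schwarz also give $\|\sum_t\tilde g_t\|^2\le Q\,I_\alpha(n)$. By Lemma 3, $I_\alpha(n)\le\eta\epsilon n$. Hence
$$\sum_t\langle\tilde g_t,\bar x-u\rangle\le\eta\epsilon Q+\frac n4\|\bar x-u\|^2.\tag{7}$$

Add (6) and (7), and return to the original coordinates. By (1), $\|g_t\|_{M^{-1}}^2\le2\kappa f_t(x_t)$. Together with Lemma 2(b) and $hD^2\le B$, this yields
$$\sum_{t\in\text{epoch }j}\langle g_t,x_t-u\rangle\le\frac n4\|\bar x-u\|_H^2+C_\kappa\eta\sum_{t\in\text{epoch }j}f_t(x_t)+\frac{C_\kappa B}n.$$
The same argument covers an incomplete final epoch.

Epoch $j-1$ has $n/2$ rounds. By Jensen's inequality, the first term is therefore at most $\sum_{t\in\text{epoch }j-1}\Delta_t(u,x_t)$, and it cancels in (2). Round 1 contributes $\langle g_1,x_1-u\rangle\le\sqrt{2\kappa}B$.

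Let $\hat N=2+\sum_tf_t(x_t)/B=N+R(T)/B$. By (5),
$$R(T)\le C_\kappa B\Big(1+\sum_{j\ge1}j\,2^{j(\gamma-1)}\min\{2^j,\hat N\}\Big)\le C_\kappa B\hat N^\gamma\ln\hat N.$$
If $R(T)\le BN$, then $\hat N\le2N$ and we are done. Otherwise $\hat N\le2R(T)/B$, which forces $R(T)\le C_\kappa B$.

Finally, $0\le a_i\le1$ implies $\|z_t-\bar x\|_M\le C_\kappa\eta n^2\sqrt B$. Thus $\sqrt{h/B}\operatorname{dist}(z_t,\mathcal X)\le C_\kappa\eta n^3$, and Lemma 2 gives the query bound. ∎

### Proof of Theorem 4

Again take $B=16$. Put $\varrho=\sin(\gamma\pi/2)\le\min\{\rho,1/\sqrt2\}$. For $x\in\mathbb R^T$, write $\hat x(\zeta)=\sum_ix_i\zeta^i$, and define a symmetric matrix $K$ by
$$x^\top Ky=\int|1-\zeta|^\gamma\,\hat x\,\overline{\hat y}.$$
Then $0\prec K\preceq\sqrt2I$. Since $|1-e^{i\varphi}|\ge2|\varphi|/\pi$ for $|\varphi|\le\pi$, Cauchy–Schwarz gives
$$\langle e_t,x\rangle^2\le\|x\|_K^2\int|1-\zeta|^{-\gamma}\le2\|x\|_K^2.\tag{8}$$

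Suppose $x$ is supported on indices above $t$, and $y$ on indices at most $t$. Then $\hat x\overline{\hat y}$ contains only positive powers of $\zeta$, so $\int(1-\zeta)^\gamma\hat x\overline{\hat y}=0$. Also, $|\arg(1-\zeta)^\gamma|\le\gamma\pi/2$ implies
$$\Big||1-\zeta|^\gamma-\cos(\gamma\pi/2)(1-\zeta)^\gamma\Big|\le\varrho\,|1-\zeta|^\gamma.$$
Therefore $|x^\top Ky|\le\varrho\|x\|_K\|y\|_K$.

Obtain $H_t$ from $K$ by setting to zero all entries that link $\{1,\dots,t\}$ with $\{t+1,\dots,T\}$. The last inequality gives $(1-\varrho)H_t\preceq K\preceq(1+\varrho)H_t$. Thus $H=K/(1+\varrho)$ satisfies $H\preceq H_t\preceq\kappa H$. Also $H_t\preceq\sqrt2I$. Define
$$f_t(x)=\tfrac12x^\top H_tx-\langle e_t,x\rangle+2.$$
By (8), $\|e_t\|_{H_t^{-1}}^2\le4$, so $f_t\ge0$. The lifts are at most $4$ on the unit ball and belong to $\mathcal F_\kappa(16)$.

Without replay, all coordinates discovered by the end of round $t$ lie in $\{1,\dots,t\}$, whatever the value of $k$. Lemma 4 therefore applies. Take $u=\sigma\mathbf 1$ with $\sigma=T^{\gamma-1}/22$. Then $\|u\|\le1$, and Lemma 3 gives
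$$\sum_t\big(2-f_t(u)\big)\ge\sigma T-\frac{\sigma^2T\,I_\gamma(T)}{2(1-\varrho)}\ge\sigma T-11\sigma^2T^{2-\gamma}=\frac{T^\gamma}{44}.$$
This proves the first statement.

For the second, use the construction with $\kappa=3+2\sqrt2<6$, and add $24$ to every loss. Given a deterministic learner with $k=0$, fix a lifted and rotated instance on which its regret is at least $c\sqrt T$. Keep the names $f_t$ and $H$ for this instance, and replace each loss by its minorant
$$f_t'(x)=f_t(x_t)+\langle g_t,x-x_t\rangle+\tfrac12\|x-x_t\|_H^2.$$
The learner's feedback and losses are unchanged, and its regret can only increase. Applying (1) to $f_t-24$ gives $\frac12\|g_t\|_{H^{-1}}^2\le24\le f_t(x_t)$, so $f_t'\ge0$. Hence $(f_t')\in\mathcal F_1(28)$, and rescaling completes the proof. ∎

### Proof of Corollary 1

Run UFO and ROL, the latter with small-loss weights. Let $x_t'$ and $x_t''$ be their actions. A second copy of UFO chooses $p_t\in[0,1]$ for the losses
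$$\ell_t(p)=f_t\big(px_t'+(1-p)x_t''\big),$$
and we play the corresponding mixture. The two base algorithms together need $k+2$ queries per round.

Each $\ell_t$ is convex, nonnegative and $hD^2$-smooth on $\mathbb R$, and is $D\sqrt{2hB}$-Lipschitz on $[0,1]$. The best cumulative loss on $[0,1]$ is at most that of either base algorithm, and hence is $O(1+L_*)$. Mixing therefore adds $O(\sqrt{L_*})$ regret.

If $f_t$ is exp-concave, so is $\ell_t$. Under Assumption 2,
$$\ell_t''\ge\|x_t'-x_t''\|_\circ^2\ge(\ell_t')^2/V$$
almost everywhere on $[0,1]$, so $\ell_t$ is $1/V$-exp-concave. This covers both Euclidean strong convexity and $\mathcal F_\kappa(B)$. The mixing problem is one-dimensional, so in all these cases it adds only $O(\log L_*)$ regret. ∎

## Proof of Lemmas

### Proof of Lemma 2

Let $f$ be the available loss, and put $\psi=f+\frac h{2n^2}\|\cdot\|^2$. This function is $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_M$. Its Euclidean condition number is at most $n^2+1$, as is that of $M$. Gradient descent on $\psi$ plus a linear function, projected or not, therefore halves the distance to the minimizer every $O(n^2)$ steps.

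**(a)** The conjugate $\psi^*$ is $1/\kappa$-strongly convex and $1$-smooth in $\|\cdot\|_{M^{-1}}$. Hence
$$p\mapsto\nabla\psi^*(p)-\tfrac{1+1/\kappa}2M^{-1}p$$
is $\frac{1-1/\kappa}2$-Lipschitz from $\|\cdot\|_{M^{-1}}$ to $\|\cdot\|_M$. It follows that the solution $v^*$ of
$$\nabla\psi(v)=\nabla\psi(0)+\tfrac{2\kappa}{\kappa+1}\theta$$
satisfies $\|v^*-M^{-1}\theta\|_M\le\rho\|\theta\|_{M^{-1}}$.

Solve this equation by gradient descent from zero, until the Euclidean norm of the residual is at most $\epsilon\|\theta\|/\sqrt{n^2+1}$. The $M^{-1}$-norm of the residual is then at most $\epsilon\|\theta\|_{M^{-1}}$. By strong convexity, the same bound holds for $\|v-v^*\|_M$.

**(b)** Apply projected gradient descent to $\psi(x)-\langle\nabla\psi(z),x\rangle$ on $\mathcal X$. Write $q=\nabla\psi(z)-\nabla\psi(x)$. At the exact minimizer, $\langle q,u-x\rangle\le0$ for all $u\in\mathcal X$. At distance $e$ from the minimizer, this quantity is at most $Che(D+\operatorname{dist}(z,\mathcal X))$. The stated number of queries thus gives
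$$\max_{u\in\mathcal X}\langle q,u-x\rangle\le B/n^4.$$

Let $\beta=\langle q,z-x\rangle\ge\|z-x\|_M^2$. If $\beta\le2B/n^4$, take $\tilde g=g$. The claim then follows from Cauchy–Schwarz.

Otherwise $\langle q,z-u\rangle\ge\beta/2$ for all $u\in\mathcal X$, and we take
$$\tilde g=g+\frac{2\max\{\langle g,x-z\rangle,0\}}\beta\,q.$$
Then $\langle\tilde g,z-u\rangle\ge\langle g,x-u\rangle$. The norm bound follows from $\|q\|_{M^{-1}}\le\kappa\|z-x\|_M$. ∎

### Proof of Lemma 3

For $\zeta=e^{i\varphi}$ with $0<\varphi\le\pi$, we have $|1-\zeta|\le\varphi$ and $|\sum_{t<n}\zeta^t|\le\min\{n,\pi/\varphi\}$. Hence
$$I_\alpha(n)\le\frac1\pi\int_0^\infty\varphi^\alpha\min\{n,\pi/\varphi\}^2\,d\varphi=\frac{2\pi^\alpha}{1+\alpha}\cdot\frac{n^{1-\alpha}}{1-\alpha}.$$
The first factor is log-convex in $\alpha$, with values $2$ and $\pi$ at the endpoints. It is therefore at most $\pi$. ∎

### Proof of Lemma 4

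Fix the learner's random seed, and draw $O$ from the Haar measure. We disclose to the learner the restriction of $O$ to a growing subspace
$$U=\{ze_1^\top+Y:\ \operatorname{supp}z\subseteq S,\ \text{all rows of }Y\text{ lie in }W\},$$
where the subspace $W\subseteq\mathbb R^r$ is initially zero. A query $x$ to loss $s$ is processed in three steps:

1. Choose a unit vector $p\perp OU$ with $x\in OU+\mathbb Rp$, and disclose $P=O^\top p$.
2. Add the rows of $P$ to $W$. Now $X=O^\top x$ is known and lies in $U$.
3. Update $S$ by the discovery rule, and disclose $O$ on the enlarged $U$.

The matrix $H_sX-b_se_1^\top$ lies in the enlarged $U$. The disclosed information therefore determines both the value and the gradient returned by the query.

Every disclosure evaluates $O$ or $O^\top$ at vectors determined by earlier disclosures. Conditionally on the past, $O$ is thus Haar distributed among the orthogonal maps with the disclosed restriction. In particular, $P$ is uniform on the unit sphere of $U^\perp$. We may write
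$$P=\frac{\Pi_{U^\perp}Z}{\|\Pi_{U^\perp}Z\|},$$
where $\Pi$ denotes orthogonal projection and $Z$ has fresh independent $\mathcal N(0,1/(mr))$ entries.

There are at most $(k+1)T$ queries, so $\dim U$ is bounded independently of $r$. As $r\to\infty$, it follows that $\|P-Z\|\to0$ in probability. Consider $e_1$ together with the rows of all the matrices $\sqrt m\,P$. Their Gram matrix converges in probability to the identity. Hence the final $W$ satisfies $\mathbb E\|\Pi_We_1\|\to0$, uniformly over learners.

Now consider the action of round $t$, after step 2 of its processing. We have $X=ze_1^\top+Y$ with $b_t^\top z=0$, by hypothesis. The row vector $b_t^\top X$ therefore lies in $W$, and its norm is at most $\|b_t\|$. Since $H_t\succeq0$,
$$\bar f_t(X)\ge c_t-\|b_t\|\,\|\Pi_We_1\|.$$

For large $r$, the learner's expected total loss is thus at least $\sum_tc_t-\epsilon$. After averaging over the seed, some fixed $O$ satisfies the same bound. The comparator $O(ue_1^\top)$ lies in the unit ball and has total loss $\sum_tf_t(u)$, which completes the proof. ∎
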